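# Worst-Case Iteration Counts of Two Alternating Schemes for Tucker Decomposition under a Fixed Gap

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Wang, and Yang [arXiv:2605.17793] analyzed the higher-order orthogonal iteration (HOOI) and the alternating subspace iteration (ASI). They proved that the squared angles between consecutive iterates are summable when weighted by an eigenvalue gap (HOOI) or a smallest singular value (ASI). For tensors of unit Frobenius norm and weights at least a fixed $\delta>0$, this gives KKT residual $\epsilon$ within $O(\epsilon^{-2})$ sweeps, whatever the dimensions. We show how far this can be improved.

Let $\nu=1$ for real and $\nu=2$ for complex tensors. For core size $k\times k\times1$, integers $2\le k<N$, and $\delta<1/N$, we construct tensors on which both methods, started from the truncated HOSVD, keep all weights at least $\delta$ and need
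$$\Omega\big(\epsilon^{-1}\log^{\nu k(N-k)-1}(1/\epsilon)\big)$$
sweeps as $\epsilon\to0$. We prove a matching upper bound when $N<1/\delta<N+1/(\nu k)$. For other core sizes with largest side $k\ge2$, we prove an upper bound of the same form with a larger exponent.

## 1 Introduction

Let $\mathbb F$ be $\mathbb R$ or $\mathbb C$, and put $\nu=\dim_{\mathbb R}\mathbb F$. A Tucker decomposition approximates a tensor $B\in\mathbb F^{n_1\times\cdots\times n_m}$, $m\ge3$, by $T\times_1P_1\cdots\times_mP_m$. The core $T$ has size $k_1\times\cdots\times k_m$, and each $P_\ell$ has orthonormal columns. Two standard methods for computing it are HOOI [3] and ASI [10]. Both update $P_1,\dots,P_m$ in turn, and we call one such pass a *sweep*. The usual initial guess is the truncated HOSVD, formed from the leading $k_\ell$ left singular vectors of each unfolding of $B$.

Li, Wang, and Yang [13, Theorems 4.1(e) and 5.1(e)] proved that the weighted squares of the angles between consecutive iterates are summable. They deduced that the KKT residual tends to zero if the weights stay away from zero. Normalize $\|B\|=1$, call a sweep *$\delta$-regular* if its weights are at least $\delta$, and let $s_j$ be the size of sweep $j$ (see section 3). If every sweep is $\delta$-regular, their argument gives $\sum_js_j^2=O(1/\delta)$. Residual $\epsilon$ is then reached within $O(\epsilon^{-2})$ sweeps, independently of $n_1,\dots,n_m$.

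We ask for the best dimension-free conclusion from the same hypothesis. Fix $\delta$ and the core size. For either method, let $\mathcal J(\epsilon)$ be the largest number of sweeps needed to bring the KKT residual below $\epsilon$. The maximum is over unit-norm tensors of all dimensions and all runs whose sweeps are $\delta$-regular. For core size $k\times k\times1\times\cdots\times1$, we prove that
$$\mathcal J(\epsilon)=\Theta\big(\epsilon^{-1}\log^{\nu k(N-k)-1}(1/\epsilon)\big)\quad\text{if}\quad 2\le k<N<\frac1\delta<N+\frac1{\nu k},\tag{1.1}$$
where $N$ is an integer. For example, with core size $2\times2\times1$ and $\delta=0.31$, the worst case has order $\epsilon^{-1}\log(1/\epsilon)$ for real tensors and $\epsilon^{-1}\log^3(1/\epsilon)$ for complex tensors.

The main part is the lower bound, which holds from the truncated HOSVD. It also shows that the iterates can travel an arbitrarily long distance at a fixed norm, core size, and gap. In the setting of (1.1), $\sum_js_j^p$ has a dimension-free bound exactly when $p>1$.

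Earlier convergence results mostly concern one fixed tensor. Xu [17] proved convergence of HOOI under a gap condition. Li and Zhang [12] proved convergence of polar-factor iterations under a uniform nondegeneracy condition, and Sun et al. [16] proved convergence to the stationary set for the QR form of ASI. For rank-one approximation, sublinear convergence can occur [5], and Hu and Li [8] gave an eventual rate that depends on the dimensions. The lower bound of Fahrbach and Ghadiri [6] concerns the approximation error of HOOI rather than its running time. The sources of our techniques are discussed at the ends of sections 4 and 5.

Section 2 collects geometric tools, and section 3 describes the model and a single sweep. Section 4 proves the lower bound and section 5 the upper bound. Section 6 concludes.

**Notation.** $\|\cdot\|$ is the Frobenius or Euclidean norm, and $\|\cdot\|_2$ is the spectral norm. $B_{(\ell)}$ is the $\ell$th unfolding of $B$, so that $(B\times_\ell X)_{(\ell)}=XB_{(\ell)}$. The eigenvalues of an $n\times n$ matrix $H\succeq0$ are $\lambda_1(H)\ge\dots\ge\lambda_n(H)$, and $\lambda_{n+1}(H):=0$. We write $L=\log(1/\epsilon)$. The positive constants $c,C$ may change from line to line. They never depend on $\epsilon$, on the tensor, or on its dimensions.

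## 2 Preliminaries

Let $\mathcal M$ be the product of the Grassmann manifolds of $k_\ell$-dimensional subspaces of $\mathbb F^{n_\ell}$; see [4] for their geometry. We represent a point by orthonormal bases $P=(P_1,\dots,P_m)$ and put $\Pi_\ell=P_\ell P_\ell^{\rm H}$. Let $\Theta_\ell$ be the diagonal matrix of canonical angles between $P_\ell$ and $P'_\ell$. The geodesic and chordal distances are
$$\operatorname{dist}(P,P')=\Big(\sum_\ell\|\Theta_\ell\|^2\Big)^{1/2},\qquad s(P,P')=\Big(\sum_\ell\|\sin\Theta_\ell\|^2\Big)^{1/2}.$$
They satisfy
$$s\le\operatorname{dist}\le\frac\pi2s,\qquad s^2=\frac12\sum_\ell\|\Pi_\ell-\Pi_\ell'\|^2\le\sum_\ell\|P_\ell-P_\ell'\|^2.\tag{2.1}$$

Choose orthonormal coordinates in which $P_\ell=[I;0]$. The *chart at $P$* sends $X=(X_1,\dots,X_m)$ to the point $P(X)$ spanned by the matrices $[I;X_\ell]$. We regard $X$ as a real vector and use three standard facts.

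- The differential of the chart is an isometry at $0$ and has norm at most $1$ everywhere.
- The singular values of $X_\ell$ are the tangents of the canonical angles.
- Replacing these tangents by the angles gives the initial velocity of the shortest geodesic $[0,1]\to\mathcal M$ from $P$ to $P(X)$.

**Lemma 2.1.** *For tensors $A,A'$, the function
$$X\mapsto\operatorname{Re}\langle A',A\times_1\Pi_1(X)\cdots\times_m\Pi_m(X)\rangle$$
extends holomorphically, in the real coordinates of $X$, to the complex ball of radius $1/2$. It is bounded there by $3^m\|A\|\|A'\|$. On the ball of radius $1/4$, its derivatives of order at most three have norm at most $C\|A\|\|A'\|$, where $C$ depends only on $m$.*

*Proof.* We have $\Pi_\ell(X)=[I;X_\ell](I+X_\ell^{\rm H}X_\ell)^{-1}[I,X_\ell^{\rm H}]$. Extend $X_\ell$ and $X_\ell^{\rm H}$ complex-linearly in the real coordinates. Both then have norm below $1/\sqrt2$, so $\|\Pi_\ell(X)\|_2\le3$. The real part in the statement is the average of the inner product and the same expression with $A,A'$ exchanged. This gives the extension and its bound. Cauchy's estimates give the rest. ∎

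The next lemma is a known form of Yomdin's quantitative Sard theorem [18, 2]. We include a proof because the exponent $d-1$ matters.

**Lemma 2.2.** *Let $g$ be a real polynomial of degree at most $D$ on $\mathbb R^d$, where $d,D\ge1$, and let $\epsilon>0$. Then
$$Z=\{g(u):\|u\|\le1,\ \|\nabla g(u)\|\le\epsilon\}$$
is a union of at most $(4D)^{d+2}$ intervals of total length at most $24d^2(2D)^{d-1}\epsilon$.*

*Proof.* A real algebraic set in $\mathbb R^n$ defined by equations of degree at most $e$ has at most $e(2e-1)^{n-1}$ components [14]. Applied to $\|u\|^2+t_1^2=1$, $\|\nabla g\|^2+t_2^2=\epsilon^2$, this bounds the number of intervals.

By Sard's theorem, the map $(u,\lambda)\mapsto u+\epsilon^{-2}\nabla^2g\,\nabla g-\lambda\nabla g$ has a regular value $a$ with $\|a\|\le1$. Its preimage is a smooth curve $\mathcal C\subset\mathbb R^{d+1}$.

Let $t\in Z$ be a regular value of $g$. The function $\|u-a\|^2+\epsilon^{-2}\|\nabla g\|^2$ attains a minimum, at most $5$, on $\{g=t\}$. By the Lagrange condition, a minimizer lifts to
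$$\mathcal C'=\{(u,\lambda)\in\mathcal C:\|u\|<4,\ \|\nabla g(u)\|<3\epsilon\}.$$
Hence the length of $Z$ is at most $\int_{\mathcal C'}|dg|\le3\epsilon\sum_i\int_{\mathcal C'}|du_i|$.

Almost every hyperplane $u_i=\text{const}$ meets $\mathcal C$ transversally. The intersection points are then nonsingular solutions of $d$ equations, of degree at most $2D$ in the other $d-1$ coordinates and at most $1$ in $\lambda$. By the multihomogeneous Bézout theorem [15], such a system has at most $d(2D)^{d-1}$ isolated solutions. Thus $\int_{\mathcal C'}|du_i|\le8d(2D)^{d-1}$. ∎

## 3 Tucker Model

The approximation problem is equivalent to maximizing
$$f(P)=f_B(P)=\|B\times_1P_1^{\rm H}\cdots\times_mP_m^{\rm H}\|^2$$
over $\mathcal M$. Let $C_\ell(P)$ be the $\ell$th unfolding of $B$ after multiplication by $P_i^{\rm H}$ in every mode $i\ne\ell$. Define
$$H_\ell=C_\ell C_\ell^{\rm H},\qquad\Lambda_\ell=P_\ell^{\rm H}H_\ell P_\ell,\qquad R_\ell=H_\ell P_\ell-P_\ell\Lambda_\ell.$$
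The KKT residual is $r(P)=(\sum_\ell\|R_\ell\|^2)^{1/2}$. The Riemannian gradient of $f$ has norm $2r$. In any chart, $F(X)=f(P(X))$ therefore satisfies
$$\|\nabla F(X)\|\le2r(P(X)).\tag{3.1}$$

In sweep $j$, let $H_\ell^{(j)}$ and $R_\ell^{(j)}$ be $H_\ell$ and $R_\ell$ evaluated at $(P_1^{(j+1)},\dots,P_{\ell-1}^{(j+1)},P_\ell^{(j)},\dots,P_m^{(j)})$.

- **HOOI** takes for $P_\ell^{(j+1)}$ the leading $k_\ell$ eigenvectors of $H_\ell^{(j)}$. The sweep is *$\delta$-regular* if $\lambda_{k_\ell}(H_\ell^{(j)})-\lambda_{k_\ell+1}(H_\ell^{(j)})\ge\delta$ for all $\ell$.
- **ASI** takes an orthonormal polar factor of $H_\ell^{(j)}P_\ell^{(j)}$. The sweep is *$\delta$-regular* if $\sigma_{\min}(H_\ell^{(j)}P_\ell^{(j)})\ge\delta$ for all $\ell$.

Put
$$f_j=f(P^{(j)}),\quad s_j=s(P^{(j)},P^{(j+1)}),\quad r_j=r(P^{(j)}),\quad\tilde r_j=\Big(\sum_\ell\|R_\ell^{(j)}\|^2\Big)^{1/2}.$$
For $\|B\|=1$ and a $\delta$-regular sweep, we have $\delta\le\|B_{(\ell)}\|_2^2\le1$. The two normalized residuals used for stopping in [13, section 4.1] then equal $r_j$ and $\tilde r_j$ up to factors between $1$ and $\sqrt{m/\delta}$.

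Define the set of nearly stationary points
$$\mathcal N(\epsilon)=\{P:r(P)\le\epsilon,\ \Lambda_\ell(P)\succeq(\delta-\epsilon)I\text{ for all }\ell\}.$$
In the next lemma, item (a) and the first half of (b) are the estimates behind the series in [13].

**Lemma 3.1.** *No update of either method decreases $f$. If $\|B\|=1$ and sweep $j$ is $\delta$-regular, then:*

*(a) $f_{j+1}-f_j\ge\delta s_j^2$.*

*(b) $\tilde r_j\le s_j$. If $s_j^2\le\delta/2$, then also $\tilde r_j\ge\delta s_j/2$.*

*(c) A shortest geodesic from $P^{(j)}$ to $P^{(j+1)}$ lies in $\mathcal N(Cs_j)$. In particular, $r_j\le Cs_j$.*

*Proof.* Consider one update $P\to P'$ of a single factor and drop the indices. Put $s=\|\sin\Theta\|$, and note that $0\preceq H\preceq I$.

For HOOI, $H$ commutes with $\Pi'$. Hence
$$\operatorname{tr}H(\Pi'-\Pi)\ge(\lambda_k(H)-\lambda_{k+1}(H))s^2,\qquad\sqrt2\|R\|=\|[H-\tfrac12I,\Pi-\Pi']\|\le\sqrt2s.$$
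Since $H\succeq\lambda_k(H)\Pi'$, we have $\lambda_{\min}(\Lambda)\ge\lambda_k(H)-\min(s,s^2)$. With $Z=(I-\Pi')P$, this gives
$$\|R\|\ge\|HZ-Z\Lambda\|\ge(\lambda_{\min}(\Lambda)-\lambda_{k+1}(H))s\ge(\delta-s^2)s.$$

For ASI, write $HP=P'S$ with $0\preceq S\preceq I$. By convexity, $f$ increases by at least
$$2\operatorname{Re}\operatorname{tr}\big((P'-P)^{\rm H}P'S\big)=\operatorname{tr}\big((P'-P)^{\rm H}(P'-P)S\big)\ge\lambda_{\min}(S)s^2.$$
In a regular sweep, $S\succeq\delta I$. From $R=(I-\Pi)P'S$ we get $\delta s\le\|R\|\le s$. Also $\lambda_{\min}(\Lambda)=\sigma_{\min}(HP-R)\ge\delta-s$.

Summing over the modes proves (a) and (b). For (c), note that $\|R_\ell\|=\|(I-\Pi_\ell)H_\ell\Pi_\ell\|$ and $\lambda_{\min}(\Lambda_\ell)=\lambda_{k_\ell}(\Pi_\ell H_\ell\Pi_\ell)$ are Lipschitz in the projectors, with constants depending only on $m$. All intermediate tuples and all points of the geodesic are within $Cs_j$ of one another. ∎

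We also need the second-order Taylor term of $F$. In coordinates with $P_\ell=[I;0]$, split $B$ into $2^m$ blocks. The leading block is the core $T$. Let $B^{[\ell]}$ be the block that is trailing only in mode $\ell$, and $B^{[i\ell]}$ the block that is trailing only in modes $i,\ell$. Then $\Lambda_\ell=T_{(\ell)}T_{(\ell)}^{\rm H}$ and $\|R_\ell\|=\|B^{[\ell]}_{(\ell)}T_{(\ell)}^{\rm H}\|$. Expanding $f$ at the bases $[I;X_\ell](I+X_\ell^{\rm H}X_\ell)^{-1/2}$ gives the second-order term
$$q(X)=\Big\|\sum_\ell B^{[\ell]}\times_\ell X_\ell^{\rm H}\Big\|^2+2\sum_{i<\ell}\operatorname{Re}\langle T\times_iX_i\times_\ell X_\ell,B^{[i\ell]}\rangle-\sum_\ell\|X_\ell\Lambda_\ell^{1/2}\|^2.\tag{3.2}$$

## 4 Lower Bound

We first build a tensor whose maximizers form a $d$-dimensional manifold. A small perturbation then imposes on this manifold a prescribed polynomial, of degree proportional to $L$. We choose a polynomial with a gently rising ridge of length about $L^{d-1}$, which the iterates must follow.

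Throughout this section,
$$1\le k<N,\qquad d=\nu k(N-k).$$
We work with $m=3$ and core size $k\times k\times1$.

### 4.1 The construction

Let $\mathcal G$ be the Grassmann manifold of $k$-dimensional subspaces of $\mathbb F^N$. Its real dimension is $d$. Let $V$ be the real Euclidean space of Hermitian $N\times N$ matrices over $\mathbb F$. A point of $\mathcal G$ with orthonormal basis $U$ determines the unit vector
$$u=UU^{\rm H}/\sqrt k\in V.$$

Let $D\ge2$ be a power of two and $\mathcal A=\{0,1,2,4,\dots,D\}$. Denote by $V_\alpha$ the space of symmetric tensors in $V^{\otimes\alpha}$, with $V_0=\mathbb Re_0$. Then $\dim V_\alpha\le(\alpha+1)^{N^2}$. Identify $\bigoplus_{\alpha\in\mathcal A}V_\alpha$ with $\mathbb R^{n_3}$ through an orthonormal basis, and put $n_1=n_2=Nn_3$.

Fix a small $\eta>0$ and put $w_\alpha=\eta(\alpha+1)^{-N^2}$. In this subsection, constants depend only on $N$ unless marked otherwise. In particular, they do not depend on $D$ or $\eta$.

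**A scalar model.** Let $W$ be the nonnegative tensor indexed by $\mathcal A^3$ whose nonzero entries are:

- $W_{000}=1$ and $W_{001}=w_1$;
- $w_1$ at the three permutations of $(0,1,1)$;
- $w_{2\alpha}$ at the three permutations of $(\alpha,\alpha,2\alpha)$, for $\alpha=1,2,4,\dots,D/2$.

Choose nonnegative unit vectors $a,b,h$ that maximize the trilinear form of $W$, with value $\lambda$. Then
$$W(\cdot,b,h)=\lambda a,\qquad W(a,\cdot,h)=\lambda b,\qquad W(a,b,\cdot)=\lambda h.\tag{4.1}$$
We have $1\le\lambda\le a_0b_0h_0+C\eta$. A slice of index $\alpha\ge1$ has at most five nonzero entries, each at most $w_\alpha$. For small $\eta$, therefore,
$$\lambda\le2,\qquad a_0,b_0,h_0\ge1-C\eta\ge\tfrac12,\qquad a_\alpha,b_\alpha,h_\alpha\le5w_\alpha\quad(\alpha\ge1).\tag{4.2}$$

Nonnegativity in (4.1) gives $h_1\ge w_1/8$ and $a_1,b_1\ge w_1h_1/4$. For $t_\alpha=\min(a_\alpha,b_\alpha,h_\alpha)$ and $\alpha\ge1$, it gives $t_{2\alpha}\ge w_{2\alpha}t_\alpha^2/2$. Equivalently,
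$$\frac{\log(1/t_{2\alpha})}{2\alpha}\le\frac{\log(1/t_\alpha)}\alpha+\frac{\log(2/w_{2\alpha})}{2\alpha}.$$
The last terms are summable over the powers of two. Hence, with $C_\eta$ depending only on $N$ and $\eta$,
$$h_D\ge e^{-C_\eta D}.\tag{4.3}$$

**The tensor.** Suppose one of $\alpha,\beta,\gamma$ is the sum of the other two. Let $[x_\alpha,y_\beta,z_\gamma]$ be the inner product of the argument of that degree with the tensor product of the other two. The squared Frobenius norm of this trilinear form is $\dim V_{\max(\alpha,\beta,\gamma)}$. Contracting it with two of $u^{\otimes\alpha},u^{\otimes\beta},u^{\otimes\gamma}$ gives the third. Define a matrix $A(\zeta)$, linear in $\zeta\in\mathbb R^{n_3}$, by
$$x^{\rm T}A(\zeta)y=\sum_{(\alpha,\beta,\gamma)\ne(0,0,1)}W_{\alpha\beta\gamma}[x_\alpha,y_\beta,\zeta_\gamma].$$

We specify a tensor by its pencil $M(\zeta)=\sum_t\zeta^{(t)}B(:,:,t)$, where $\zeta^{(t)}$ are the coordinates of $\zeta$. At $(P_1,P_2,\zeta)$ with real $\zeta$, the core is $P_1^{\rm H}M(\zeta)\bar P_2$. Put $\Delta=I_N\otimes e_0e_0^{\rm T}$, and let $B_0,B_1$ have the pencils
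$$M_0(\zeta)=\zeta_0\Delta,\qquad M_1(\zeta)=I_N\otimes A(\zeta)+w_1\sqrt k\,\zeta_1\otimes e_0e_0^{\rm T}.$$
Here $\zeta_1\in V$ is a Hermitian matrix. By the choice of weights,
$$\|B_0\|^2=N,\qquad\|B_1-B_0\|\le C\eta.$$

Define $\Phi:\mathcal G\to\mathcal M$ by $\Phi(U)=(U\otimes x,\bar U\otimes y,z)$, where
$$x=\bigoplus_\alpha a_\alpha u^{\otimes\alpha},\qquad y=\bigoplus_\alpha b_\alpha u^{\otimes\alpha},\qquad z=\bigoplus_\alpha h_\alpha u^{\otimes\alpha}.$$
By (4.2), $\Phi(U)$ is within $C\eta$ of $\Phi_0(U)=(U\otimes e_0,\bar U\otimes e_0,e_0)$.

Along any curve, $\|(u^{\otimes\alpha})'\|^2=\alpha\|u'\|^2$. Since $\sum_\alpha\alpha w_\alpha^2\le C$, the map $\Phi$ is $C$-Lipschitz. It does not decrease distances, because its first component multiplies every cosine of a canonical angle by a number at most $1$. Thus $\mathcal S=\Phi(\mathcal G)$ is an embedded submanifold of dimension $d$.

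**Lemma 4.1.** *For small $\eta$, the following statements hold.*

*(a) Every point of $\mathcal S$ is stationary for $f_{B_1}$, with core $\lambda I_k$ and value $f_*=k\lambda^2\ge k$.*

*(b) If $\|B-B_1\|\le\eta$ and $f_B(P)\ge k$, then $\operatorname{dist}(P,\mathcal S)\le C\sqrt\eta$. Moreover, the matrices $H_1,H_2,H_3$ of $B$ at $P$ are within $C\sqrt\eta$ of $\Pi_1,\Pi_2,k\Pi_3$.*

*(c) Suppose $t=\operatorname{dist}(P,\mathcal S)$ is below a small constant. In the chart at a nearest point $\Phi(U)$, let $X$ represent $P$ and let $F_1$ represent $f_{B_1}$. Then
$$F_1(X)\le f_*-ct^2,\qquad\|\nabla F_1(X)\|\ge ct,\qquad|v^{\rm T}\nabla F_1(X)|\le Ct^2$$
for every unit vector $v$ tangent to $\mathcal S$ at $\Phi(U)$.*

*Proof.* (a) At $P=\Phi(U)$, the contraction property and (4.1) give
$$\begin{aligned}
M_1(z)\bar P_2&=U\otimes\big(A(z)y+w_1h_1b_0e_0\big)=\lambda P_1,\\
M_1(z)^{\rm T}\bar P_1&=\bar U\otimes\big(A(z)^{\rm T}x+w_1h_1a_0e_0\big)=\lambda P_2,\\
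\operatorname{tr}\big(P_1^{\rm H}M_1(\zeta)\bar P_2\big)&=k\big(x^{\rm T}A(\zeta)y+w_1a_0b_0\langle u,\zeta_1\rangle\big)=k\lambda z^{\rm T}\zeta.
\end{aligned}$$
So the core is $\lambda I_k$. Also $H_1=\lambda^2\Pi_1$, $H_2=\lambda^2\Pi_2$, and $H_3z=k\lambda^2z$.

(b) We have $f_{B_0}(P)=|e_0^{\rm T}P_3|^2\|\Pi_1\Delta\bar P_2\|^2\ge k-C\eta$. Hence $|e_0^{\rm T}P_3|^2\ge1-C\eta$, and
$$\|(I-\Delta)\bar P_2\|^2+\|(I-\Pi_1)\Delta\bar P_2\|^2=k-\|\Pi_1\Delta\bar P_2\|^2\le C\eta.$$
Choose $U$ so that the range of $U\otimes e_0$ contains that of $\Delta\bar P_2$. Then $P$ is within $C\sqrt\eta$ of $\Phi_0(U)$. For $B_0$ at $\Phi_0(U)$, the three matrices equal the corresponding projectors times $1,1,k$. Both claims follow.

(c) Let $B'$ have the pencil $(z^{\rm T}\zeta)I_N\otimes xy^{\rm T}$, so that $\|B'-B_1\|\le C\eta$. At $\Phi(U)$, the only nonzero blocks of $B'$ are the core $I_k$ and the block $[12]$. In suitable bases, the latter is $I_{N-k}$ padded with zeros.

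By (3.2), the quadratic term for $B'$ is at most $-\|X\|^2$ whenever one fixed $(N-k)\times k$ block of $X_1$ vanishes. This is a subspace of codimension $d$. By Lemma 2.1, the quadratic term $q$ for $B_1$ is at most $-\|X\|^2/2$ there. Hence $q$ has at most $d$ eigenvalues above $-1/2$.

By (a), the $d$-dimensional tangent space of $\mathcal S$ lies in the kernel of $q$. It follows that $q\le-\frac12\|\cdot\|^2$ on the normal space. The shortest geodesic from $\Phi(U)$ to $P$ has a normal initial velocity $\Xi$, with $\|\Xi\|=t$ and $\|X-\Xi\|\le Ct^3$. By Lemma 2.1,
$$F_1(X)=f_*+q(\Xi)+O(t^3),\qquad\nabla F_1(X)=\nabla^2F_1(0)\Xi+O(t^2).$$
These give the three estimates. ∎

**Imposing a polynomial.** Given $\hat\phi\in V_D$, put $\phi(U)=\langle\hat\phi,u^{\otimes D}\rangle$. Let $E$ have the pencil
$$M_E(\zeta)=\frac{\langle\hat\phi,\zeta_D\rangle}{2k\lambda a_0b_0h_D}\,\Delta.$$
For $\kappa>0$, define
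$$B_2=B_1+\kappa E,\qquad\omega=\kappa(1+\|E\|).$$
Then $f_{B_2}=f_{B_1}+\kappa g+\kappa^2f_E$, where $g$ is twice the real inner product of the cores of $E$ and $B_1$. At $\Phi(U)$, the core of $E$ is $\phi(U)I_k/(2k\lambda)$. Therefore $g\circ\Phi=\phi$.

**Lemma 4.2.** *Suppose $\omega\le\eta$ and $f_{B_2}(P)\ge f_*$. Let $\Phi(U)$ be a nearest point of $\mathcal S$ to $P$, at distance $t$. Then, for the tensor $B_2$,*
$$t\le C\sqrt\omega,\qquad f(P)\le f_*+\kappa\phi(U)+C\omega^2,\qquad r(P)\ge c\kappa\|\operatorname{grad}\phi(U)\|-C\omega^2.$$

*Proof.* Lemma 4.1(b) makes Lemma 4.1(c) applicable. Together with Lemma 2.1, it gives
$$f_*\le f(P)\le f_*-ct^2+\kappa\phi(U)+C\omega t+\omega^2.$$
The first estimate follows because $\kappa|\phi|\le C\omega$. The second follows from $C\omega t-ct^2\le C'\omega^2$.

Let $F_2,G$ represent $f_{B_2},g$ in the chart at $\Phi(U)$. By (3.1), it remains to bound $\|\nabla F_2(X)\|$ from below. Since $\kappa\|\operatorname{grad}\phi\|\le C\omega$, we are done if $\|\nabla F_2(X)\|\ge\omega$.

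Otherwise $ct\le\|\nabla F_1(X)\|\le C\omega$. As $\Phi$ is $C$-Lipschitz, some unit tangent vector $v$ of $\mathcal S$ satisfies $v^{\rm T}\nabla G(0)\ge c\|\operatorname{grad}\phi(U)\|$. Then
$$v^{\rm T}\nabla F_2(X)\ge\kappa v^{\rm T}\nabla G(0)-C(t^2+\omega t+\omega^2),$$
and $t\le C\omega$ finishes the proof. ∎

**The ridge.** Let $n=D/2$, and let $\chi_l$ be the Chebyshev polynomial of degree $l$. For $0<\tau\le1$ and $\xi\in\mathbb R^d$, put
$$\psi(\xi)=\tau\xi_1-\sum_{i=1}^{d-1}\big(\xi_{i+1}-\chi_n(\xi_i)\big)^2.$$
The sum of squares vanishes on the curve $\xi^*(t)=(t,\chi_n(t),\chi_{n^2}(t),\dots,\chi_{n^{d-1}}(t))$.

**Lemma 4.3.** *Let $\tau=e^{-K_1n}$ with a sufficiently large constant $K_1$. If $\xi_1\le3/4$ and $\psi(\xi)\ge-\tau/4$, then*
$$\xi_1\ge-\tfrac14,\qquad\|\xi-\xi^*(\xi_1)\|\le e^{-n},\qquad\|\nabla\psi(\xi)\|\ge c\tau n^{1-d}.$$

*Proof.* The hypotheses give $\xi_1\ge-1/4$ and $|\xi_{i+1}-\chi_n(\xi_i)|\le\sqrt\tau$. The absolute values of the coefficients of $\chi_n$ sum to at most $3^n$, so $|\chi_n'|,|\chi_n''|\le e^{Cn}$ on $[-2,2]$.

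Define $v_1=1$ and $v_{i+1}=\chi_n'(\xi_i)v_i$. For large $K_1$, induction on $i$ gives
$$\|\xi-\xi^*(\xi_1)\|+\|v-(\xi^*)'(\xi_1)\|\le e^{Cn}\sqrt\tau\le e^{-n}.$$
Since $|\chi_l'(t)|\le l/\sqrt{1-t^2}$, we have $\|v\|\le Cn^{d-1}$. Each $\xi_{i+1}-\chi_n(\xi_i)$ has zero derivative along $v$, so $v^{\rm T}\nabla\psi=\tau$. ∎

Let $\xi(U)\in\mathbb R^d$ list the real coordinates of the lower left $(N-k)\times k$ block of $UU^{\rm H}$, multiplied by a large constant. In the chart at $[I;0]$, that block is $X(I+X^{\rm H}X)^{-1}$. Hence $\xi$ maps some open set $\mathcal O\subset\mathcal G$ diffeomorphically onto $(-3,3)^d$, with bounded inverse differential.

We take $\phi=\psi\circ\xi$. Each $\xi_i$ is linear in $u$, and so is the constant $1=\operatorname{tr}(u)/\sqrt k$. Every monomial of $\psi$ is thus a product of $D$ linear forms in $u$, each of norm at most $C$. So $\phi$ has the required form, with $\|\hat\phi\|\le e^{Cn}$. By (4.3),
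$$1+\|E\|\le e^{C_\eta n}.\tag{4.4}$$

**The initial guess.** Let $P^{(0)}=\Phi(U_0)$, where $U_0\in\mathcal O$ and $\xi(U_0)=\xi^*(0)$. Since $\phi(U_0)=0$, we have $f_{B_2}(P^{(0)})\ge f_*$.

**Lemma 4.4.** *Let $\omega\le\eta$ with $\eta$ small. By adding at most $2k$ indices to each mode, $B_2$ can be extended to a tensor $B_3$ with the following properties.*

*(a) $\|B_3\|^2\le N+C\sqrt\eta$.*

*(b) The subspaces of its truncated HOSVD are unique and are spanned by $P^{(0)}$, padded with zeros.*

*(c) At factors supported on the old indices, its matrices $H_\ell$ are those of $B_2$, padded with zeros.*

*Proof.* Write $P=P^{(0)}$, $G_\ell=(B_2)_{(\ell)}(B_2)_{(\ell)}^{\rm H}$, and $(\mu_1,\mu_2,\mu_3)=(1,1,N)$. Comparison with $B_0$ gives
$$\|G_\ell\|_2\le\mu_\ell+C\eta,\qquad\|G_\ell P_\ell-\mu_\ell P_\ell\|\le C\eta.$$
Put $Z_\ell=(I-\Pi_\ell)G_\ell P_\ell$ and $A_\ell=\eta^{1/4}P_\ell-\eta^{-1/4}Z_\ell$. Then $\|A_\ell\|^2\le C\sqrt\eta$, and
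$$G_\ell+A_\ell A_\ell^{\rm H}=\big(\Pi_\ell G_\ell\Pi_\ell+\sqrt\eta\,\Pi_\ell\big)+\big((I-\Pi_\ell)G_\ell(I-\Pi_\ell)+\eta^{-1/2}Z_\ell Z_\ell^{\rm H}\big).$$
Its eigenvalues on the range of $P_\ell$ are at least $\mu_\ell+\sqrt\eta-C\eta$. The others are at most $\mu_\ell+C\eta$.

Insert each column of each $A_\ell$ as a mode-$\ell$ fiber, placed at new indices in both other modes. Use each new index only once. The mode-$\ell$ Gram matrix becomes the direct sum of $G_\ell+A_\ell A_\ell^{\rm H}$ and a diagonal matrix of norm at most $C\sqrt\eta$. This proves (a) and (b).

Every inserted fiber has new indices in two modes. At least one of these modes is contracted when $C_\ell(P)$ is formed, which proves (c). ∎

### 4.2 Convergence analysis

**Theorem 4.1.** *Fix $m\ge3$, integers $1\le k<N$, core size $k\times k\times1\times\cdots\times1$, and $0<\delta<1/N$. Let $d=\nu k(N-k)$. For every sufficiently small $\epsilon$, there is a tensor $B$ over $\mathbb F$ with $\|B\|=1$ and all dimensions at most $CL^{N^2}$ such that both HOOI and ASI, started from the truncated HOSVD, satisfy the following.*

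*(a) Every sweep is $\delta$-regular.*

*(b) $\min(r_j,\tilde r_j,s_j)\ge\epsilon$ for all $0\le j\le c\,\epsilon^{-1}L^{d-1}$.*

*(c) $\sum_js_j\ge cL^{d-1}$.*

*Proof.* Appending modes of dimension one reduces the claim to $m=3$, since in such a mode $H_\ell=f$. Take $B=B_3/\|B_3\|$. The parameters chosen below will satisfy $\omega\le\eta$.

By Lemma 4.4, the subspaces generated for $B$ are those generated for $B_2$ from $P^{(0)}$. All iterates and intermediate tuples satisfy $f_{B_2}\ge f_*$. By Lemma 4.1(b), the gaps and singular values that define regularity for $B$ are at least
$$\frac{1-C\sqrt\eta}{N+C\sqrt\eta}.$$
Fix $\eta$ so small that this exceeds $\delta$. This proves (a). Constants may now depend on $\eta$. Normalization changes objectives and residuals only by a constant factor.

Let $n$ be the largest power of two not exceeding $c_0L$, and put
$$\tau=e^{-K_1n},\qquad\kappa=K_2\,\epsilon\,n^{d-1}/\tau,$$
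where $K_2\ge1$ is chosen below. By (4.4), $\omega\le K_2\epsilon e^{Cn}$. For a small constant $c_0$ and all small $\epsilon$, we therefore have
$$\omega\le\epsilon^{3/4},\qquad\omega^2\le\epsilon^{3/2}\le\epsilon^{1/2}\kappa\tau.$$

Let $\Phi(U_j)$ be a nearest point of $\mathcal S$ to $P^{(j)}$. Since $\phi\le C\tau$ on all of $\mathcal G$, Lemma 4.2 gives
$$0\le f_{B_2}(P^{(j)})-f_*\le\kappa\phi(U_j)+C\omega^2\le C\kappa\tau.$$
Together with Lemma 3.1(a), this yields
$$\phi(U_j)\ge-\tau/4,\qquad\sum_{j\ge0}s_j^2\le CK_2\,\epsilon\,n^{d-1}.\tag{4.5}$$
Because $\Phi$ does not decrease distances, Lemma 4.2 also gives
$$\operatorname{dist}(U_i,U_j)\le C(s_i+\dots+s_{j-1})+C\epsilon^{3/8}\qquad(i<j).\tag{4.6}$$
In particular, $\operatorname{dist}(U_j,U_{j+1})\le\epsilon^{1/3}$ for small $\epsilon$.

Let $J\le\infty$ be the first index with $\xi_1(U_J)\ge1/2$. For $j\le J$ we have $\xi_1(U_j)\le3/4$, so Lemma 4.3 applies and $\xi(U_j)\in[-2,2]^d$. The compact set $\{U\in\mathcal O:\xi(U)\in[-2,2]^d\}$ is at positive distance from the complement of $\mathcal O$. By induction, $U_j\in\mathcal O$ for all $j\le J$.

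For these $j$, Lemma 4.3 gives $\|\operatorname{grad}\phi(U_j)\|\ge c\tau n^{1-d}$. By Lemma 4.2,
$$r_j\ge cK_2\epsilon-C\epsilon^{3/2}.$$
Lemma 3.1 and (4.5) give $s_j\ge cr_j$ and $\tilde r_j\ge\delta s_j/2$. Fix $K_2$ so large that all three quantities are at least $\epsilon$ for $j\le J$. By (4.5), $J$ is finite.

We claim that
$$\sum_{j<J}s_j\ge cn^{d-1}.\tag{4.7}$$
For $d=1$ this follows from (4.6), because $\xi_1$ increases by at least $1/2$. For $d\ge2$, put $l=n^{d-1}$. The interval $[0,1/2]$ contains at least $\lfloor l/6\rfloor$ points $\cos(i\pi/l)$, at which $\chi_l$ alternates between $1$ and $-1$.

For each such point, take the first $j$ at which $\xi_1(U_j)$ reaches or passes it. The overshoot is at most $C\epsilon^{1/3}$. By Lemma 4.3, $\xi_d(U_j)$ is within $e^{-n}+Cl\epsilon^{1/3}<1/2$ of the corresponding value $\pm1$. Thus $\xi_d$ changes by at least $1$ between consecutive selected indices. By (4.6), each such stretch contributes at least $c$ to the sum, which proves (4.7).

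Finally, (4.5), (4.7), and the Cauchy–Schwarz inequality give
$$cn^{2d-2}\le J\sum_{j<J}s_j^2\le CJ\epsilon n^{d-1}.$$
Since $n\ge c_0L/2$, this proves (b). Item (c) follows from (b). ∎

**Remark 4.1.** The example is stable. The truncated HOSVD and the regular sweeps are continuous in the data at $B$, and item (b) involves finitely many sweeps. Hence (b) holds, with residual and step threshold $\epsilon/2$, on an open neighborhood of $B$. Assuming that the tensor is generic therefore cannot improve the worst case.

**Remark 4.2.** The construction extends to cores of size $\bar k\times\bar k\times\bar k$ with $\bar k\ge2$. Put $e=\lceil\sqrt{\bar k-1}\,\rceil$ and $k=\bar k-e$. Let $S$ consist of $\bar k-1$ linearly independent $e\times e$ slices, one of them nonsingular. Scale $S$ so that all singular values of its three unfoldings are at least $2$.

For $B_3\oplus S$, the Gram matrices and the matrices $H_\ell$ along the run split as direct sums. The truncated HOSVD and all later iterates contain the whole block $S$, and the run on $B_3$ is unchanged. So Theorem 4.1 holds for this core when $\delta<1/(N+\|S\|^2)$. For fixed $\bar k$ and $\delta\to0$, the resulting exponent of $L$ is $\nu(\bar k-e)/\delta-O(1)$.

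**Remark 4.3.** The polynomial $\psi$ is a higher-degree version of Nesterov's Chebyshev–Rosenbrock function [7]. Long gradient trajectories of polynomials are studied in [2], and repeated squaring is a familiar way to obtain high degree from low-degree equations. The step taken here is to realize polynomials of unbounded degree in a Tucker objective whose order, core size, norm, and gap are all fixed. Estimate (4.3) is what allows the degree to be proportional to $L$.

## 5 Upper Bound

Let $k=\max_\ell k_\ell\ge2$ and $0<\delta\le1/(k+1)$. In this section,
$$d=\begin{cases}\lfloor\nu k(1/\delta-k)\rfloor&\text{for core size }k\times k\times1\times\cdots\times1,\\ \lfloor2\nu k(1/\delta-k)\rfloor&\text{for any other core size.}\end{cases}\tag{5.1}$$
Constants depend only on $m,k,\delta$.

### 5.1 Counting flat directions

At a nearly stationary point, every direction in which $f$ is not strongly concave uses up a fixed share of $\|B\|^2$.

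**Lemma 5.1.** *There are $\epsilon_1,c>0$ with the following property. If $\|B\|=1$ and $P\in\mathcal N(\epsilon_1)$, then $q(X)\le-c\|X\|^2$ on a real subspace of codimension at most $d$.*

*Proof.* Put $\delta'=\delta-\epsilon_1$. Then $\|T\|^2=f(P)\ge k\delta'$, so
$$\sum_\ell\|B^{[\ell]}\|^2+\sum_{i<\ell}\|B^{[i\ell]}\|^2\le1-k\delta'.\tag{5.2}$$
Let $y$ list the real coordinates of the matrices $X_\ell\Lambda_\ell^{1/2}$. The three terms of (3.2) give $q=y^{\rm T}(S+K-I)y$. Here $S\succeq0$, and $K$ is symmetric with zero diagonal blocks.

Let $T^{i\ell}$ be $T\times_i\Lambda_i^{-1/2}\times_\ell\Lambda_\ell^{-1/2}$, arranged as a matrix with rows indexed by modes $i,\ell$. The coefficients of the $(i,\ell)$ bilinear term are obtained by multiplying this matrix with the corresponding arrangement of $B^{[i\ell]}$. Passing to real coordinates multiplies squared Frobenius norms by $\nu$. Thus
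$$\operatorname{tr}S=\nu\sum_\ell\operatorname{tr}(\Lambda_\ell^{-1})\|B^{[\ell]}\|^2,\qquad\|K_{i\ell}\|^2\le\nu\|T^{i\ell}\|_2^2\|B^{[i\ell]}\|^2.\tag{5.3}$$
The rows of $\Lambda_i^{-1/2}T_{(i)}$ are orthonormal. Hence both $\operatorname{tr}(\Lambda_\ell^{-1})$ and $\|T^{i\ell}\|_2^2$ are at most $k/\delta'$. If $k_\ell=1$, both equal $1/f(P)\le1/(k\delta')$.

For small $\mu>0$, let $Q$ be the spectral projector of $S+K$ for the eigenvalues above $1-\mu$. Its rank is $d'=\|Q\|^2$, and
$$2(1-\mu)d'\le2\operatorname{tr}S+4\sum_{i<\ell}\langle Q_{i\ell},K_{i\ell}\rangle.$$
Using $4\langle Q_{i\ell},K_{i\ell}\rangle\le2\|Q_{i\ell}\|^2+2\|K_{i\ell}\|^2$, and then (5.2) and (5.3), we get
$$(1-2\mu)d'\le2\operatorname{tr}S+2\sum_{i<\ell}\|K_{i\ell}\|^2\le2\nu k(1/\delta'-k).$$

For core size $k\times k\times1\times\cdots\times1$, treat the pair $(1,2)$ separately. Since $Q\succeq0$, we have $\|Q_{12}\|^2\le\|Q_{11}\|\|Q_{22}\|$. Therefore
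$$4\langle Q_{12},K_{12}\rangle\le4\|Q_{12}\|^2+\|K_{12}\|^2\le\|Q_{11}\|^2+\|Q_{22}\|^2+2\|Q_{12}\|^2+\|K_{12}\|^2.$$
It follows that
$$(1-2\mu)d'\le\|K_{12}\|^2+2\sum_{i<\ell,\ \ell\ge3}\|K_{i\ell}\|^2+2\operatorname{tr}S.$$
In the terms with $\ell\ge3$, the factor $2$ is absorbed by $2/(k\delta')\le k/\delta'$. For $\ell=1,2$, the matrix $T_{(\ell)}$ is square, so $\|B^{[\ell]}\|^2\le\|R_\ell\|^2/\delta'$. Hence
$$(1-2\mu)d'\le\nu k(1/\delta'-k)+2\nu k\epsilon_1^2/\delta'^2.$$

In both cases, small $\mu$ and $\epsilon_1$ force $d'<d+1$. On the kernel of $Q$ we have $q\le-\mu\|y\|^2\le-\mu\delta'\|X\|^2$. ∎

### 5.2 Convergence analysis

**Theorem 5.1.** *Let $k=\max_\ell k_\ell\ge2$ and $0<\delta\le1/(k+1)$, and let $d$ be given by (5.1). For every unit-norm tensor, every run of HOOI or ASI, and every $0<\epsilon\le1/e$, the following statements hold.*

*(a) The set $f(\mathcal N(\epsilon))$ has Lebesgue measure at most $C\epsilon L^{d-1}$.*

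*(b) At most $C\epsilon^{-1}L^{d-1}$ of the $\delta$-regular sweeps have $\max(r_j,\tilde r_j,s_j)\ge\epsilon$.*

*(c) For each $p>1$, the sum of $s_j^p$ over the $\delta$-regular sweeps is bounded in terms of $p,m,k,\delta$.*

*Proof.* Since $0\le f\le1$, it suffices to prove (a) for small $\epsilon$. We first work in one chart and then cover $\mathcal N(\epsilon)$.

Take the chart at a point of $\mathcal N(\epsilon)$. Split $X=(u,v)$ orthogonally, with $v$ in the subspace of Lemma 5.1. Then $\dim u\le d$, and $A=\nabla_v^2F(0)$ satisfies $\|A^{-1}\|_2\le C$. By Lemma 2.1, there is a constant $\rho_0\le1/8$ such that
$$v\mapsto v-A^{-1}\nabla_vF(u,v)$$
is $1/2$-Lipschitz for complex $u,v$ of norm at most $\rho_0$. Recall that $\|\nabla F(0)\|\le2\epsilon$. So there is a constant $\rho\le\rho_0/4$ such that, for small $\epsilon$ and $\|u\|\le4\rho$, this map sends the ball $\|v\|\le\rho_0$ into itself.

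Its fixed point $v(u)$ is holomorphic in $u$, and real for real $u$. Put $\widetilde F(u)=F(u,v(u))$. Then $|\widetilde F|\le3^m$ and $\nabla\widetilde F(u)=\nabla_uF(u,v(u))$.

Suppose $\|X\|\le\rho$ and $P(X)\in\mathcal N(\epsilon)$. By (3.1) and the contraction property, $\|v-v(u)\|\le C\epsilon$. Consequently,
$$\|\nabla\widetilde F(u)\|\le C\epsilon,\qquad|F(X)-\widetilde F(u)|\le C\epsilon^2.$$
Let $g$ be the Taylor polynomial of $\widetilde F$ of degree $D=\lceil2\log_2(1/\epsilon)\rceil$. By Cauchy's estimates, $g-\widetilde F$ and its gradient are at most $C\epsilon^2$ on $\|u\|\le\rho$. Thus $F(X)$ is within $C\epsilon^2$ of a value $g(u)$ with $\|\nabla g(u)\|\le C\epsilon$. By Lemma 2.2, these values $F(X)$ form a set of measure at most
$$C\epsilon D^{d-1}+C\epsilon^2D^{d+2}\le C\epsilon L^{d-1}.$$
If $\dim u=0$, the measure is at most $C\epsilon^2$ directly.

For the covering, let $\Omega_\ell$ project onto the leading $\min(l,n_\ell)$ left singular vectors of $B_{(\ell)}$. Then $\|(I-\Omega_\ell)B_{(\ell)}\|_2\le l^{-1/2}$. We have $P_\ell=(H_\ell P_\ell-R_\ell)\Lambda_\ell^{-1}$, and $H_\ell P_\ell=B_{(\ell)}Y$ for some $Y$ with $\|Y\|\le1$. For $P\in\mathcal N(\epsilon)$ and $\epsilon\le\delta/2$, this gives
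$$\|(I-\Omega_\ell)P_\ell\|\le2(l^{-1/2}+\epsilon)/\delta.$$

Choose a large constant $l$. For small $\epsilon$, each such tuple of bases is then within $\rho/8$ of a fixed ball of radius $\sqrt{mk}$ in a space of real dimension at most $2mlk$. By (2.1), a $\rho/2$-separated subset of $\mathcal N(\epsilon)$ in the chordal distance has at most $C$ elements. The chart balls $\|X\|\le\rho$ around a maximal such subset cover $\mathcal N(\epsilon)$. This proves (a).

The intervals $[f_j,f_{j+1}]$ have disjoint interiors. Consider a regular sweep with $\epsilon\le s_j<2\epsilon$. By Lemma 3.1 and the intermediate value theorem, its interval has length at least $\delta\epsilon^2$ and lies in $f(\mathcal N(C\epsilon))$. By (a), there are at most $C\epsilon^{-1}L^{d-1}$ such sweeps. By Lemma 3.1(a), only boundedly many regular sweeps have $s_j$ above any fixed positive constant.

Summing over dyadic scales bounds the number of regular sweeps with $s_j\ge\epsilon$. Since $r_j,\tilde r_j\le Cs_j$, item (b) follows. The same decomposition bounds the sum in (c) by $C\sum_{i\ge1}2^{-i(p-1)}i^{d-1}$. ∎

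**Corollary 5.1.** *Fix $m\ge3$, core size $k\times k\times1\times\cdots\times1$ with $k\ge2$, and $0<\delta<1/(k+1)$. Let $N$ be the largest integer below $1/\delta$. The following statements hold for both HOOI and ASI.*

*(a) For small $\epsilon$,
$$c\,\epsilon^{-1}L^{\nu k(N-k)-1}\le\mathcal J(\epsilon)\le C\epsilon^{-1}L^{\lfloor\nu k(1/\delta-k)\rfloor-1}.$$
The exponents differ by at most $\nu k$. They coincide if $1/\delta<N+1/(\nu k)$, which gives (1.1).*

*(b) For $p>0$, the sum $\sum_js_j^p$ is bounded uniformly over all unit-norm tensors and all runs with only $\delta$-regular sweeps if and only if $p>1$.*

*Proof.* Combine Theorems 4.1 and 5.1. For $p\le1$, Theorem 4.1(b) gives $\sum_js_j^p\ge c\epsilon^{p-1}L^{\nu k(N-k)-1}$. This is unbounded as $\epsilon\to0$, because $\nu k(N-k)\ge2$. ∎

**Remark 5.1.** For general smooth functions, the $\epsilon^{-2}$ bound for steepest descent is essentially sharp [1]. For a fixed definable function with bounded gradient trajectories, Josz [9] obtained the rate $o(1/j)$ for the smallest gradient norm, with constants that depend on the function. Theorem 4.1 shows that for HOOI and ASI even $O(1/j)$ cannot hold uniformly over tensors with a fixed gap.

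Approximating by polynomials to bound near-critical values is Yomdin's idea [18], and following one curve through all level sets is the talweg method of D'Acunto and Kurdyka [2]. The elimination of $v$ is a Lyapunov–Schmidt reduction. Sard theorems in infinite dimension are proved in [11] under exponential approximation by finite-dimensional spaces. The HOSVD gives only the rate $l^{-1/2}$, and Lemma 5.1 makes up for this.

## 6 Concluding Remarks

For unit-norm tensors, a fixed core size with largest side $k\ge2$, and a fixed lower bound $\delta$ on the weights of [13], the count $O(\epsilon^{-2})$ improves to $\epsilon^{-1}$ times a power of $\log(1/\epsilon)$. For core size $k\times k\times1$ and $\delta<1/(k+1)$, the logarithms are necessary, even from the truncated HOSVD. On the intervals of $\delta$ in (1.1), their exponent is exact and is larger for complex tensors than for real ones.

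These results are asymptotic. The constants are large, and the examples require very small $\epsilon$. The upper bound says nothing about sweeps that are not $\delta$-regular. The exact exponent remains open for the other values of $\delta$ and for other core sizes. For cubical cores of side $\bar k\ge2$ and small $\delta$, it lies between $\nu(\bar k-\lceil\sqrt{\bar k-1}\,\rceil)/\delta-O(1)$ and $2\nu\bar k/\delta$.
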